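# Online Job Scheduling with Hidden Weights and Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated scheduling of $n$ jobs when an adversary chooses both the processing times and the weights, and the player sees neither in advance. Even on one machine, finding the best fixed order in hindsight is then a minimum feedback arc set problem, for which no constant-factor approximation is expected. We show that a player who may preempt jobs nevertheless comes within a factor of two. This holds for arbitrary precedence constraints and any convex, down-closed set of feasible processing rates. Our algorithm is deterministic and efficient. Against every policy with linearly bounded completion times, its $(2-2/(\omega+1))$-regret grows as $\sqrt T$, where $\omega$ is the width of the constraints. On one machine, this factor is optimal among deterministic algorithms for every partial order, and preemption is unnecessary if either the weights or the processing times are announced. This answers a question of Fujita, Hatano, Kijima and Takimoto. A factor of two remains achievable on one machine when the precedence constraints are also hidden and change at every trial.

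## 1 Introduction

A scheduler that runs the same jobs every day rarely knows how long each job will take. Often it does not know the cost of delaying a job either, because it learns only afterwards which results were urgent. It must rely on what happened on earlier days.

The classical model is $1|prec|\sum_j w_jC_j$. Job $j$ has a processing time $\ell_j$ and a weight $w_j$, and we seek an order that respects given precedence constraints and minimizes the weighted sum of the completion times $C_j$. Fujita et al. [4] studied the repeated version with unit weights. They gave a deterministic algorithm whose $(2-2/(n+1))$-regret over $T$ trials is $O(n^2\sqrt T)$. Its key is a rounding procedure that does not look at the processing times. They asked how their framework extends to weighted completion times.

If the weights never change, the loss is linear in $\ell$, and a general offline-to-online conversion [16] gives a randomized algorithm. Changing weights are much harder. A trial with $\ell=e_i$ and $w=e_j$, $i\ne j$, costs an order one unit exactly when it puts $i$ before $j$. So the best order in hindsight solves a minimum feedback arc set problem, which is NP-hard to approximate within any constant under the Unique Games Conjecture [8]. There is no constant-factor offline algorithm to convert. We show that this obstacle disappears when the player may share the machine among jobs, and that the reason extends far beyond one machine.

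We now state the problem formally. The precedence constraints are a partial order $\preceq$ on $[n]$. Its *width* $\omega$ is the largest size of an antichain. The machines are described by a *rate region* $\mathcal R\subseteq[0,1]^n$, which is compact, convex and down-closed, and contains a strictly positive vector. A single machine is $\mathcal R=\{x\ge0:\sum_jx_j\le1\}$.

A job is *available* if it is unfinished and all its predecessors are finished. A *schedule* is a piecewise constant function $x(\tau)\in\mathcal R$ of the time $\tau$ that gives positive rates only to available jobs. Job $j$ finishes at the first time $C_j$ at which its predecessors are finished and $\int_0^{C_j}x_j(\tau)\,d\tau=\ell_j$.

We call a matrix $Q\in\mathbb R_+^{n\times n}$ a *linear plan* if for every $\ell\in\mathbb R^n_+$ some schedule satisfies $C\le Q\ell$. Inequalities between vectors or matrices are entrywise. On one machine, every feasible order $\sigma$ gives a plan $Q^\sigma$, where $Q^\sigma_{ji}=1$ if $i=j$ or $i$ is before $j$, and $Q^\sigma_{ji}=0$ otherwise. For instance, the order $2,3,1$ has
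$$Q^\sigma\ell=(\ell_1+\ell_2+\ell_3,\ \ell_2,\ \ell_2+\ell_3).$$
Without precedence constraints, fixed bandwidth shares and fixed sequences on unrelated machines are also plans. Let $\mathcal Q_B$ be the set of plans with entries at most $B$. We assume that $B\ge1$ is given and that $\mathcal Q_B$ is nonempty.

Each trial $t=1,\dots,T$ has three steps.

1. The adversary secretly chooses $\ell_t\in[0,1]^n$.
2. The player runs a schedule, observing only when jobs finish. Let $C_t$ be its vector of completion times.
3. The adversary chooses and reveals $w_t\in[0,1]^n$, and the player loses $w_t\cdot C_t$.

The player wants to minimize
$$\alpha\text{-Regret}=\sum_{t=1}^Tw_t\cdot C_t-\alpha\inf_{Q\in\mathcal Q_B}\sum_{t=1}^Tw_t^\top Q\ell_t .$$

Our main result is an efficient deterministic algorithm whose $(2-2/(\omega+1))$-regret is at most $6Bn^2\sqrt T$, for every rate region and every partial order. The loss may even be a different hidden monotone norm of $C_t$ at each trial. On one machine we also prove the following.

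- No deterministic algorithm attains a smaller factor, whatever the partial order and the running time.
- If either $w_t$ or $\ell_t$ is announced, the same bound is attained by playing ordinary orders.
- If the precedence constraints are also hidden and change at every trial, the factor $2-2/(n+1)$ is still attained.

The idea is easiest to see on one machine without constraints. Suppose we have learned a nonnegative matrix $Q$ with unit diagonal and $Q_{ij}+Q_{ji}=1$ for $i\ne j$. It may be far from every mixture of orders. Still, $y^\top Qy\ge1/2$ for every probability vector $y$. By the minimax theorem, there are rates $x$ on the unfinished jobs such that $(Qx)_j\ge1/2$ for every unfinished $j$. If we always use such rates, integration over time gives $C\le2Q\ell$. This rounds $Q$ without looking at either $\ell$ or $w$.

## 2 Related Research

Relaxations with pairwise ordering variables go back to Potts [21], and give offline 2-approximations [9]. Smaller factors are known for partial orders of bounded dimension [1]. The usual LP roundings need the processing times. The rounding of Fujita et al. [4] does not, but it is tied to unit weights.

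Kakade et al. [16] convert approximation algorithms into algorithms with small $\alpha$-regret by using infeasible projections. Garber [5] and Hazan et al. [10] accelerate the conversion with cutting planes. Our procedure Rounding adapts their technique, in particular the observation in [10] that projections in nonnegative directions preserve earlier cuts. Their theorems do not give a constant factor here, since they need an approximation algorithm for the sum of the trials.

Lindermayr and Megow [20] use predicted orders in preemptive scheduling. Khodak et al. [18] learn such orders under adversarial weights and processing times, by running exponential weights over all $n!$ orders. Hazan et al. [11] avoid the feedback arc set problem by improper learning, in a game where each trial asks about one announced pair. Our player must produce a whole schedule before it knows which pairs matter.

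Scheduling without knowing the processing times is called *non-clairvoyant*. Rate regions were introduced to this area by Im et al. [12]. With known weights, proportional fairness [17] is constant-competitive for them [12–14]. Precedence constraints are treated in [6, 15], and hidden constraints with predictions in [19]. Lemma 4 combines the optimality condition of proportional fairness with the passing of weights to available predecessors, which is the rule of Jäger and Warode [15]. We apply these ideas to artificial weights, in order to generate inequalities that all plans satisfy. With hidden weights, one cannot compete with the optimum of each trial: $n$ unit jobs with one randomly placed weight force a ratio of $(n+1)/2$.

Finally, the rates described at the end of Section 1 are essentially the *maximal lotteries* of voting theory [3].

## 3 Online Scheduling Algorithm over the Linear Plans

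In this section, we present the algorithm PlanLearn and bound its loss. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, also for matrices. The set of minimal elements of $U\subseteq[n]$ is $\min U$. Vectors indexed by a subset of $[n]$ are extended by zeros. We put
$$\beta=\frac{\omega+1}{2\omega},\qquad \alpha=\frac1\beta=2-\frac2{\omega+1}.$$

The definition of a plan lets the schedule depend on $\ell$. We first note that this freedom is not needed, so each comparator is a policy that the player could have followed.

**Proposition 1** *For every linear plan $Q$, there is a rule that chooses the rates from the set of unfinished jobs alone and achieves $C\le Q\ell$ for all $\ell$.*

*Proof.* Let $U$ be the set of unfinished jobs. For $a\in\min U$, let $\phi_a(x)=\min_{j\succeq a}(Qx)_j$. By Kakutani's fixed point theorem, some probability vector $x$ on $\min U$ is supported on the minimizers of $a\mapsto\phi_a(x)$. Let $\lambda$ be the minimum value.

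Apply the plan to the processing times $x$. Since $C_a\le C_j\le(Qx)_j$ for $j\succeq a$, every job in the support of $x$ finishes by time $\lambda$. Hence $\lambda>0$, and averaging the rates over $[0,\lambda]$ shows that $x/\lambda\in\mathcal R$.

The rule uses the rates $x/\lambda$. They satisfy $(Qx/\lambda)_j\ge1$ for all $j\in U$, and integrating over $[0,C_j]$ gives $C_j\le(Q\ell)_j$. ∎

### 3.1 Main Structure

PlanLearn updates a matrix by online gradient descent [22]. It never projects onto the convex hull of the plans. Instead, it corrects the matrix during a trial, only as much as the current set of unfinished jobs requires.

The correction is made by **Rounding**$(Q,U)$. Its inputs are a nonempty set $U\subseteq[n]$ and a matrix $Q\ge0$ within distance $Bn$ of a member of $\mathcal Q_B$. It returns a matrix $Q'$ and a vector $x\in\mathcal R$ supported on $\min U$ such that, for $\varepsilon=1/(4T)$,

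- **(R1)** $Q'\ge Q$, and $\|Q'-Q^*\|\le\|Q-Q^*\|$ for every plan $Q^*$;
- **(R2)** $(Q'x)_j\ge\beta-\varepsilon$ for every $j\in U$.

We implement it in Section 4.

---

**Algorithm 1** PlanLearn

**Input:** step size $\eta>0$.

1. Let $Q_1=0$.
2. For $t=1,\dots,T$:
   - (a) Set $Q=Q_t$.
   - (b) While the set $U$ of unfinished jobs is nonempty, set $(Q,x)=\textbf{Rounding}(Q,U)$ and use the rates $x$ until $U$ changes. Let $Q'_t$ be the final value of $Q$.
   - (c) Receive $w_t$. Let $X_{t,ji}=\int_0^{C_{t,j}}x_i(\tau)\,d\tau$ and $G_{t,ji}=w_{t,j}X_{t,ji}$.
   - (d) Obtain $Q_{t+1}$ by clipping each entry of $Q'_t-\eta G_t$ to $[0,B]$.

---

Every call has a valid input, by $Q_t\in[0,B]^{n\times n}$ and (R1). By (R2), the rates are nonzero, so each trial ends after at most $n$ calls. The first lemma measures the progress towards a plan.

**Lemma 1** *For every $Q^*\in\mathcal Q_B$ and every $t$,*
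$$\|Q_t-Q^*\|^2-\|Q_{t+1}-Q^*\|^2\ge2\eta\langle Q'_t-Q^*,G_t\rangle-\eta^2\|G_t\|^2 .$$

*Proof.* Clipping is the projection onto a box that contains $Q^*$. Therefore
$$\|Q_{t+1}-Q^*\|^2\le\|Q'_t-Q^*\|^2-2\eta\langle Q'_t-Q^*,G_t\rangle+\eta^2\|G_t\|^2 .$$
By (R1), $\|Q'_t-Q^*\|\le\|Q_t-Q^*\|$. ∎

Although the matrix changes during a trial, its final value bounds all the completion times.

**Lemma 2** *For every $t$ and $j$, we have $(\beta-\varepsilon)C_{t,j}\le\sum_iQ'_{t,ji}X_{t,ji}$.*

*Proof.* The entries of the matrix only increase during a trial. So (R2) gives $(Q'_tx(\tau))_j\ge\beta-\varepsilon$ for all $\tau<C_{t,j}$. Integrate over $\tau$. ∎

**Lemma 3** *Suppose that $\|G_t\|\le\Gamma$ for all $t$, and let $\eta=Bn/(\Gamma\sqrt T)$. Then, for every $Q^*\in\mathcal Q_B$,*
$$\sum_{t=1}^Tw_t\cdot C_t\le\alpha\sum_{t=1}^T\langle Q^*,G_t\rangle+6Bn\Gamma\sqrt T .$$

*Proof.* Let $L$ be the left-hand side. By Lemma 2, Lemma 1 summed over $t$, and $\|Q^*\|\le Bn$,
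$$(\beta-\varepsilon)L\le\sum_t\langle Q'_t,G_t\rangle\le\sum_t\langle Q^*,G_t\rangle+Bn\Gamma\sqrt T. \tag{1}$$
We have $\beta-\varepsilon\ge1/4$ and $\langle Q^*,G_t\rangle\le Bn\Gamma$. So (1) gives $L\le8Bn\Gamma T$, and hence $\varepsilon L\le2Bn\Gamma$. Add this to (1) and multiply by $\alpha\le2$. ∎

These three proofs never use the reason why a job finishes. They remain valid if the adversary removes jobs from $U$ at finite times of its own choice. We will use this to handle hidden precedence constraints.

## 4 Efficient Implementation of Projection and Rounding

In this section, we find a family of half-spaces that contain all plans. We then show that polynomially many projections onto them suffice for Rounding.

### 4.1 Half-Spaces from Fair Allocations

For a probability vector $u$ with support $S$, let $\mathrm{Fair}(u)$ maximize $\sum_{a\in S}u_a\ln x_a$ over the vectors $x\in\mathcal R$ supported on $S$. On one machine, $\mathrm{Fair}(u)=u$. Since $\mathcal R$ is down-closed, the first-order optimality condition at $x=\mathrm{Fair}(u)$ gives
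$$\sum_{a\in S}u_a\frac{z_a}{x_a}\le1\qquad\text{for all }z\in\mathcal R. \tag{2}$$

Given $U$, fix for each $j\in U$ a job $a(j)\in\min U$ with $a(j)\preceq j$. For a probability vector $y$ on $U$, define
$$u_a=\sum_{j:\,a(j)=a}y_j,\qquad f(y)=\mathrm{Fair}(u).$$

**Lemma 4** *Every linear plan $Q^*$ satisfies $y^\top Q^*f(y)\ge\beta$.*

*Proof.* We use the rate vector $x=f(y)$ as a vector of processing times. By the definition of a plan, some schedule for these processing times has $C\le Q^*x$.

List the support of $u$ as $a_1,\dots,a_k$ in order of completion. It is an antichain, so $k\le\omega$. Fix $r\le k$. Then $C_{a_r}>0$, and the average $z$ of the rates over $[0,C_{a_r}]$ belongs to $\mathcal R$. For $s\le r$, job $a_s$ is finished by time $C_{a_r}$, so $z_{a_s}=x_{a_s}/C_{a_r}$. By (2),
$$C_{a_r}\ge u_{a_1}+\dots+u_{a_r}.$$
The precedence constraints give $C_j\ge C_{a(j)}$. Therefore
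$$y^\top Q^*x\ge\sum_{j\in U}y_jC_j\ge\sum_{r=1}^ku_{a_r}\sum_{s\le r}u_{a_s}=\frac{1+\|u\|^2}2\ge\frac{1+1/\omega}2=\beta. \qquad∎$$

### 4.2 Rounding

Lemma 4 gives one inequality for each $y$. Algorithm 2 uses the ellipsoid method to select the ones to enforce. To *cut* an ellipsoid by a half-space whose boundary passes through its center is to replace it by the smallest ellipsoid containing their intersection. In dimension $N\ge2$, a cut takes $O(N^2)$ arithmetic operations and multiplies the volume by at most $e^{-1/(2N+2)}$ [7].

---

**Algorithm 2** Rounding$(Q,U)$

1. Let $E\subset\mathbb R^U$ be the ball of radius $\sqrt n$ around the all-ones vector. Let $K=\lceil4n^2\ln(4Bn^3/\varepsilon)\rceil+1$.
2. Repeat the following $K$ times, where $c$ is the current center of $E$.
   - (a) If $c_j\le0$ for some $j$, cut $E$ by $\{z:z_j\ge c_j\}$ and go to the next iteration.
   - (b) Let $y=c/\sum_jc_j$ and $x=f(y)$.
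   - (c) (Projection) Set
     $$Q\leftarrow Q+\frac{\max\{0,\ \beta-y^\top Qx\}}{\|y\|^2\|x\|^2}\,yx^\top .$$
   - (d) Let $v_j=(Qx)_j-\beta$ for $j\in U$. If $v\ge0$, **return** $(Q,x)$.
   - (e) Record $(x,v)$ and cut $E$ by $\{z:v\cdot z\le v\cdot c\}$.
3. Let $(x^k,v^k)$ be the recorded pairs. By linear programming, find a probability vector $\theta$ maximizing $\min_{j\in U}\sum_k\theta_kv^k_j$. **Return** $(Q,\sum_k\theta_kx^k)$.

---

**Lemma 5** *The output of Algorithm 2 satisfies (R1) and (R2).*

*Proof.* The returned rates are a convex combination of vectors $f(y)$. So they belong to $\mathcal R$ and are supported on $\min U$.

Step (c) adds a nonnegative matrix. It is also the Euclidean projection onto $\{Q:y^\top Qx\ge\beta\}$, which contains every plan by Lemma 4. This proves (R1). After this step, $v\cdot y\ge0$, and hence
$$v\cdot c\ge0. \tag{3}$$

If the procedure returns in step (d), then (R2) holds. By (3), this happens in the first iteration when $|U|=1$. So assume that $N=|U|\ge2$ and that step 3 is reached. At least one pair is recorded, since the first center is positive. By (R1) and the condition on the input, $\|Q\|\le2Bn$ throughout. Thus every recorded entry satisfies $v^k_j\le M$, where $M=2Bn^{3/2}$.

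We claim that the value of the linear program is at least $-\varepsilon$. Otherwise, the minimax theorem gives a probability vector $y^*$ on $U$ with $v^k\cdot y^*<-\varepsilon$ for all $k$. Consider the cube
$$Z=y^*+[0,\varepsilon/(nM)]^U .$$
It lies in $[0,2]^U$, and hence in the initial ball. Its points are nonnegative, so they survive the cuts in step (a). They satisfy $v^k\cdot z<0$ for all $k$, so by (3) they survive the cuts in step (e). The final ellipsoid therefore contains $Z$, and
$$\left(\frac{\varepsilon}{nM}\right)^N\le(2\sqrt n)^Ne^{-K/(2N+2)} .$$
This gives $K\le2N(N+1)\ln(4Bn^3/\varepsilon)$, contrary to the choice of $K$. The claim follows.

The final matrix $Q'$ dominates all the earlier ones. So the returned rates $x$ satisfy, for every $j\in U$,
$$(Q'x)_j\ge\sum_k\theta_k(v^k_j+\beta)\ge\beta-\varepsilon. \qquad∎$$

We count running time in arithmetic operations on real numbers, linear programs, and calls to Fair. Fair is a concave maximization over $\mathcal R$, and it need not be solved exactly. Suppose that $\tilde x$ is feasible and optimal up to an additive error $\delta=\varepsilon^2\min_{a\in S}u_a/8$, and let $r_a=\tilde x_a/x_a$. By (2),
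$$\sum_{a\in S}u_a(r_a-1-\ln r_a)\le\delta .$$
Every term is nonnegative, and $r-1-\ln r\ge(1-r)^2/2$ for $r\le1$. Hence $r_a\ge1-\varepsilon/2$. So $\tilde x$ satisfies (2) with right-hand side $1+\varepsilon$, and Lemma 4 holds with $\beta-\varepsilon$. Using this threshold in Algorithm 2, and halving $\varepsilon$, restores (R2).

### 4.3 Main Result

We can now state the main theorem.

**Theorem 1** *For every rate region and every partial order of width $\omega$, there is a deterministic algorithm such that*

1. *its $(2-2/(\omega+1))$-regret is at most $6Bn^2\sqrt T$, and*
2. *each trial takes $O(n^3\log(2nBT))$ calls to Fair, $O(n^5\log(2nBT))$ further arithmetic operations, and at most $n$ linear programs of dimensions polynomial in $n$ and $\log(BT)$.*

*The same regret bound holds for losses $F_t(C)=\max_{w\in W_t}w\cdot C$, where each compact set $W_t\subseteq[0,1]^n$ is revealed after trial $t$, and a plan $Q$ is charged $F_t(Q\ell_t)$.*

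*Proof.* Since $X_{t,ji}\le\ell_{t,i}$, we have $\|G_t\|\le n$ and $\langle Q^*,G_t\rangle\le w_t^\top Q^*\ell_t$. Lemmas 3 and 5 with $\Gamma=n$ give the regret bound. A trial makes at most $n$ calls to Rounding, each with at most $K$ iterations.

For the last statement, give the algorithm a vector $w_t\in W_t$ that attains $F_t(C_t)$, and use $w_t^\top Q^*\ell_t\le F_t(Q^*\ell_t)$. ∎

On one machine we can say more. We also consider the following model of *hidden constraints*. At trial $t$, the adversary secretly chooses a partial order $\preceq_t$ as well. The player divides the machine among the unfinished jobs. Time given to job $b$ is spent on an available job $i\preceq_tb$ chosen by the adversary.

A comparator in this model is any order $\sigma$. It takes the jobs in turn and first completes their missing predecessors, as a build system does. Job $j$ is charged the time at which its turn ends:
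$$C^\sigma_{t,j}=\sum\{\ell_{t,i}:\ i\preceq_tb\text{ for some }b\text{ with }Q^\sigma_{jb}=1\}.$$
If $\sigma$ respects $\preceq_t$, this is the usual completion time.

**Theorem 2** *On one machine, there are efficient deterministic algorithms with the following guarantees against the best fixed order.*

1. *With fixed constraints of width $\omega$, and with $\ell_t$ and $w_t$ both hidden, the $(2-2/(\omega+1))$-regret is at most $6n^2\sqrt T$.*
2. *If the processing times are announced before every trial, or the weights are, the same bound is attained by playing feasible orders without preemption.*
3. *With $\ell_t$, $w_t$ and $\preceq_t$ all hidden, the $(2-2/(n+1))$-regret is at most $6n^{5/2}\sqrt T$.*

*Proof.* Part 1 is Theorem 1 with $B=1$.

For part 2, suppose first that $\ell_t$ is announced. Simulate PlanLearn and play the jobs in the order of their simulated completion times, breaking ties by a fixed feasible order. The resulting order is feasible. All jobs up to $j$ in it are finished by time $C_{t,j}$ in the simulation, so their total length is at most $C_{t,j}$. Thus the loss is at most the simulated loss.

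Suppose next that $w_t$ is announced. If $\bar\sigma$ is the reverse of $\sigma$, then
$$w^\top Q^\sigma\ell=\ell^\top Q^{\bar\sigma}w .$$
Run the preceding algorithm on the reversed partial order, which has the same width, with the roles of $w$ and $\ell$ exchanged. Play the reverse of its output.

For part 3, run PlanLearn with $B=1$ as if there were no constraints, and remove jobs from $U$ when they finish. Now $X_{t,jb}$ is the machine time given to $b$ before $j$ finishes. The rates always sum to one, so $\sum_bX_{t,jb}=C_{t,j}\le n$ and $\|G_t\|\le n^{3/2}$. Time given to a set of jobs is spent only on those jobs and their predecessors. Hence
$$\sum_bQ^\sigma_{jb}X_{t,jb}\le C^\sigma_{t,j}.$$
Every $Q^\sigma$ is a plan for the unconstrained machine. As noted in Section 3, Lemma 3 still applies. Taking $\omega=n$ and $\Gamma=n^{3/2}$ completes the proof. ∎

## 5 Lower Bound

In this section, we show that the factor in Theorem 2 is optimal for deterministic algorithms, and that preemption cannot simply be dropped. No limit is placed on computation.

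**Theorem 3** *Consider one machine and any partial order of width $\omega\ge2$.*

1. *In each setting of parts 1 and 2 of Theorem 2, every deterministic algorithm has $\rho$-regret $\Omega(T)$ for every $\rho<2-2/(\omega+1)$.*
2. *If the player must choose an order before seeing $\ell_t$ or $w_t$, every deterministic algorithm has $\rho$-regret $\Omega(T)$ for every $\rho<\omega$.*

*Proof.* Let $S=\{s_1,\dots,s_\omega\}$ be an antichain. Every ordering of $S$ extends to a feasible order.

For part 1, let $\ell_t$ always be the indicator vector of $S$. Put weight one on a job of $S$ that the player finishes last, and weight zero elsewhere. The player loses at least $\omega$ per trial. A uniformly random ordering of $S$ loses $(\omega+1)/2$ per trial in expectation. So the $\rho$-regret is at least $(\omega-\rho(\omega+1)/2)T$. Announcing $\ell_t$ does not help, since it is constant. The case of announced weights follows by the reversal in the proof of Theorem 2.

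For part 2, read the indices modulo $\omega$. The player's order puts some $s_{k+1}$ before $s_k$. Choose $\ell_t=e_{s_{k+1}}$ and $w_t=e_{s_k}$. The player loses one. Exactly one of the $\omega$ cyclic rotations of $s_1,\dots,s_\omega$ loses one, and the others lose nothing. So the best rotation loses at most $T/\omega$ in total. ∎

Thus preemption lowers the best deterministic factor from at least $\omega$ to exactly $2\omega/(\omega+1)$.

For randomized algorithms, the barrier is computational. As in [4, Theorem 4], we can repeat one offline instance at every trial, and then sort each schedule by completion times. A polynomial-time algorithm with $(2-\delta)$-regret $\mathrm{poly}(n)\sqrt T$, for a constant $\delta>0$, would give a randomized $(2-\delta/2)$-approximation for $1|prec|\sum_jw_jC_j$ with polynomially bounded data. Bansal and Khot [2] show that such a factor is NP-hard under a variant of the Unique Games Conjecture.

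## 6 Applications to Several Machines

We first give three direct applications of Theorem 1, all without precedence constraints. Weights and processing times are hidden in each.

**Unrelated machines.** Machine $k$ processes job $j$ at a known speed $s_{kj}\in\{0\}\cup[1/B,1]$, and every job has a machine of positive speed. The feasible rates satisfy $x_j\le\sum_ks_{kj}z_{kj}$ for some $z\ge0$ with row and column sums at most one. Fix an assignment of jobs to machines and a sequence on each machine. This is a plan, with $Q_{ji}=1/s_{ki}$ when $i$ and $j$ share machine $k$ and $i$ is not later than $j$. So a player who may preempt and migrate jobs has 2-regret $O(Bn^2\sqrt T)$ against the best such assignment and sequences.

**Concurrent open shops.** Each job is tied to one machine, the jobs are partitioned into groups $g$, and the loss is $\sum_gw_{t,g}\max_{j\in g}C_j$ with $w_{t,g}\in[0,1]$. This has the form $F_t$ of Theorem 1. We obtain 2-regret $O(n^2\sqrt T)$ against the best choice of a sequence for each machine.

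**Coflows.** The loss is the same, but each job uses one input port and one output port, and each port has capacity one. Fix an order of the groups and refine it to an order of the jobs. Greedily run each unfinished job that shares no port with an earlier running job. While $j$ is unfinished, either $j$ or an earlier job at one of its ports is running. This gives a 0–1 plan in which $(Q\ell)_j$ is at most twice the largest port load of the groups up to that of $j$. That load is a lower bound on the time needed to finish those groups. We obtain 4-regret $O(n^2\sqrt T)$ against any scheduler that always finishes the groups in one fixed order, even if it knows $\ell_t$.

The method also reaches a standard comparator that is not linear. On $m$ identical machines, *list scheduling* with a feasible order $\sigma$ starts the jobs in that order, without preemption. Each job starts as soon as the earlier ones have started, its predecessors have finished, and a machine is free.

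**Theorem 4** *On $m$ identical machines, with hidden weights and processing times, an efficient deterministic preemptive algorithm has 8-regret at most $4n^2\sqrt T/m$ against list scheduling with the best fixed order. Without precedence constraints, 8 can be replaced by 4.*

*Proof.* Let $\mathcal K$ be the polytope of matrices $Q\in[0,1]^{n\times n}$ such that $Q_{ij}+Q_{ji}=1$ for all $i,j$, and $Q_{ai}\le Q_{ji}$ whenever $a\preceq j$. It contains $Q^\sigma-I/2$ for every feasible order $\sigma$. The algorithm keeps a matrix $Q=Q_t\in\mathcal K$ fixed during trial $t$.

*Rounding.* Let $A$ be the set of available jobs. If $|A|\le4m$, run each at rate $1/4$. Otherwise, let
$$\mathcal X=\Big\{x\in[0,1/4]^A:\sum_ax_a=m\Big\},$$
and use rates $x\in\mathcal X$ that maximize $\min_{z\in\mathcal X}z^\top Qx$. This is a linear program.

Since $z^\top Qz=m^2/2$ on $\mathcal X$, the minimax theorem shows that its value is at least $m^2/2$. So $z=x$ minimizes $z^\top Qx$ over $\mathcal X$. If $x_a<1/4$, it follows that $(Qx)_a\ge(Qx)_i$ for all $i$ with $x_i>0$, since otherwise moving mass from $i$ to $a$ would improve $z$. Averaging over $i$ gives
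$$x_a<1/4\quad\Longrightarrow\quad(Qx)_a\ge x^\top Qx/m=m/2. \tag{4}$$

*One trial.* Fix a job $j$. Form a chain backwards from $j$ by repeatedly taking a predecessor that finishes last. At every time before $C_j$, one job $a$ of this chain is available. Let $D_j$ be the total time during which that job has rate less than $1/4$. Let $H_j$ be the largest total length of a chain ending at $j$. Then
$$C_j\le4H_j+D_j. \tag{5}$$
Let $X_{ji}$ be the work done on $i$ during the time counted in $D_j$. Then $X_{ji}\le\min\{\ell_i,D_j/4\}$. By (4) and $(Qx)_j\ge(Qx)_a$,
$$mD_j/2\le\sum_iQ_{ji}X_{ji}. \tag{6}$$

Let $S^\sigma_j$ be the start time of $j$ under list scheduling with $\sigma$. At that time, at most $m$ of the jobs up to and including $j$ are unfinished. The others have total length at most $mS_j^\sigma$. Hence
$$\sum_iQ^\sigma_{ji}X_{ji}\le mS^\sigma_j+mD_j/4. \tag{7}$$

*Learning.* Let $G_{t,ji}=w_{t,j}X_{t,ji}$, and let $Q_{t+1}$ be the projection of $Q_t-G_t/\sqrt T$ onto $\mathcal K$. This is a convex quadratic program with $O(n^3)$ constraints. The calculation in Lemma 1 gives
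$$\sum_t\langle Q_t,G_t\rangle\le\sum_t\langle Q^\sigma-I/2,G_t\rangle+n^2\sqrt T\le\sum_t\langle Q^\sigma,G_t\rangle+n^2\sqrt T .$$
With (6) and (7), we obtain
$$\sum_tw_t\cdot D_t\le4\sum_tw_t\cdot S_t^\sigma+4n^2\sqrt T/m .$$
By (5), the total loss is at most
$$4\sum_tw_t\cdot(H_t+S^\sigma_t)+4n^2\sqrt T/m .$$
Both $H_j$ and $S_j^\sigma$ are at most the completion time of $j$ under $\sigma$. Without precedence constraints, their sum equals it. ∎

## 7 Conclusion

We have shown that the factor $2-2/(n+1)$, known for online scheduling with unit weights on one machine, holds for hidden weights and for every rate region once preemption is allowed. The algorithm never computes a good order in hindsight. It learns a matrix of pairwise delays and turns that matrix directly into processing rates.

Two questions remain open. Our unconditional lower bounds concern deterministic players, and we do not know the best factor for an efficient randomized player on one machine without precedence constraints. We also do not know whether a constant speedup suffices to compete with the best preemptive priority rule for weighted flow time, when jobs arrive during a trial.

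## References

1. Ambühl, C., Mastrolilli, M., Mutsanas, N., Svensson, O.: On the approximability of single-machine scheduling with precedence constraints. Mathematics of Operations Research 36(4), 653–669 (2011)
2. Bansal, N., Khot, S.: Optimal long code test with one free bit. In: FOCS (2009)
3. Fishburn, P.C.: Probabilistic social choice based on simple voting comparisons. Review of Economic Studies 51(4), 683–692 (1984)
4. Fujita, T., Hatano, K., Kijima, S., Takimoto, E.: Online linear optimization for job scheduling under precedence constraints. In: ALT, pp. 332–346 (2015)
5. Garber, D.: Efficient online linear optimization with approximation algorithms. arXiv:1709.03093 (2017)
6. Garg, N., Gupta, A., Kumar, A., Singla, S.: Non-clairvoyant precedence constrained scheduling. arXiv:1905.02133 (2019)
7. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
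8. Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., Charikar, M.: Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM Journal on Computing 40(3), 878–914 (2011)
9. Hall, L.A., Schulz, A.S., Shmoys, D.B., Wein, J.: Scheduling to minimize average completion time: off-line and on-line approximation algorithms. Mathematics of Operations Research 22(3), 513–544 (1997)
10. Hazan, E., Hu, W., Li, Y., Li, Z.: Online improper learning with an approximation oracle. arXiv:1804.07837 (2018)
11. Hazan, E., Kale, S., Shalev-Shwartz, S.: Near-optimal algorithms for online matrix prediction. In: COLT (2012)
12. Im, S., Kulkarni, J., Munagala, K.: Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints. Journal of the ACM 65(1) (2018)
13. Jäger, S., Lindermayr, A., Megow, N.: The power of proportional fairness for nonclairvoyant polytope scheduling. SIAM Journal on Computing 55(2), 247–279 (2026)
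14. Jäger, S., Lindermayr, A., Zondervan, B.: Single-machine guarantees on unrelated machines and beyond: proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545 (2026)
15. Jäger, S., Warode, P.: Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. arXiv:2309.12031 (2023)
16. Kakade, S., Kalai, A.T., Ligett, K.: Playing games with approximation algorithms. SIAM Journal on Computing 39(3) (2009)
17. Kelly, F.P., Maulloo, A.K., Tan, D.K.H.: Rate control for communication networks: shadow prices, proportional fairness and stability. Journal of the Operational Research Society 49(3), 237–252 (1998)
18. Khodak, M., Balcan, M.-F., Talwalkar, A., Vassilvitskii, S.: Learning predictions for algorithms with predictions. arXiv:2202.09312 (2022)
19. Lassota, A., Lindermayr, A., Megow, N., Schlöter, J.: Minimalistic predictions to schedule jobs with online precedence constraints. arXiv:2301.12863 (2023)
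20. Lindermayr, A., Megow, N.: Permutation predictions for non-clairvoyant scheduling. arXiv:2202.10199 (2022)
21. Potts, C.N.: An algorithm for the single machine sequencing problem with precedence constraints. Mathematical Programming Study 13, 78–87 (1980)
22. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML, pp. 928–936 (2003)
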